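# Convolutional Networks Need Almost Linear Memory to Parse Some Uniform-Depth Context-Free Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep convolutional network can process hierarchical data by replacing groups of symbols with their parents, so that its description of a sentence shrinks from layer to layer. On a fixed tree, this works for every instance of the Random Hierarchy Model. Experiments suggest that it also works on varying trees when the rules are random. We show that it fails for some varying-tree instances, by an essentially maximal margin. For every $\varepsilon>0$ and every large depth $L$, we *(i)* design an instance with equally likely binary and ternary branchings, a vocabulary of size polynomial in $L$, and exactly one parse per sentence; *(ii)* prove that a stride-2 convolutional network with bounded filters, or a left-to-right recurrent network, needs $\bar d^{\,1-\varepsilon}$ bits per site to classify even a fraction $1/L$ of its sentences, where $\bar d=(5/2)^L$ is the mean length; and *(iii)* prove a bound of $\bar d^{\,1/(2^k-1)-\varepsilon}$ bits for $k$-layer causal transformers with finite-precision attention. The bounds are unconditional and hold for all weights. The exponent in *(ii)* is optimal, since it matches the cost of storing the sentence.

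## 1 Introduction

A standard explanation for the success of deep networks on language is that language can be coarse-grained. Once a phrase has been recognized, a single latent symbol can stand in for its words.

The Random Hierarchy Model (RHM) makes this explanation quantitative (Cagnetta et al., 2024). Sentences are generated along a fixed tree, and every tuple of siblings identifies its parent. Whatever the rules are, a convolutional network (CNN) can then compute the root while holding one symbol per site. Randomness of the rules matters only for learning, because it supplies the correlations that reveal them.

Parley, Cagnetta and Wyart (2026) let the tree vary from sentence to sentence by mixing binary and ternary rules. They infer random rules from local statistics, and conjecture that sufficiently deep networks learn with the same number of samples. Their experiments support the conjecture, using CNNs whose width is of the order of the number of rules. They leave open how a CNN keeps track of the spans of latent symbols. This raises a question that comes before learning: can a narrow CNN always do so, as it can on a fixed tree?

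### 1.1 Our contribution

(i) We construct an unambiguous varying-tree instance in which the interior of a typical sentence supports almost linearly many competing parses. The right one is selected by words far away. The instance obeys all the constraints of the model. In particular, the tree is a Galton–Watson tree, and the branching probabilities do not depend on the symbols.

(ii) On this instance, CNNs and left-to-right recurrent networks need almost as much memory as the sentence itself. This holds for typical sentences and for any amount of training data. Hence no guarantee for these networks, with width and precision polynomial in the vocabulary size and the depth, can extend to all unambiguous varying-tree instances.

(iii) The same instance forces polynomial width on shallow causal transformers with finite precision, although $2L$ layers of polylogarithmic width classify it exactly.

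### 1.2 Previous works

**Random hierarchies.** For fixed trees, Ren et al. (2026) prove that CNNs learn non-degenerate instances, and Korchinski et al. (2026) remove the exponential dependence of the sample size on depth. Parley (2026) studies empirically how causal transformers parse varying trees. Nandakumar et al. (2026) and Jerad et al. (2026) study transformer constructions for bounded-depth and general grammars. We know of no earlier polynomial memory lower bound for the varying-tree model.

**Memory for context-free languages.** Polynomial streaming lower bounds are known for Dyck and other deterministic languages (Magniez et al., 2014; Babu et al., 2013). They rely on nesting of polynomial depth. With bounded nesting, Dyck languages need only a small stack (Hewitt et al., 2020). Our derivations have logarithmic depth, and our inputs follow the grammar's own distribution.

**Ideas we borrow.** The construction uses inherited attributes (Knuth, 1968) and pairwise independent hashing (Carter and Wegman, 1979). The merging of competing parses is the classical synchronization problem for codes (Gilbert and Moore, 1959). We reduce from the index problem (Kremer et al., 1999) and from tree pointer jumping. For transformers, we adapt the communication model and the indistinguishability argument of Chen, Peng and Wu (2024), who obtain a worst-case exponent $2^{-4k}$ for a composition task. We combine these with the idea of running many copies of a pointer-jumping instance, due to Viola and Wigderson (2009).

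## 2 Varying-tree Random Hierarchy Model

### 2.1 Generative Model

We index levels by their *height* $h$, from the tokens at $h=0$ to the root at $h=L$.

**Definition (Instance).** An instance has $v$ symbols at each height. Every symbol of height $h\ge1$ has $m_2$ binary and $m_3$ ternary rules, which rewrite it as symbols of height $h-1$. Different rules have different right-hand sides.

The root is uniform. Each node chooses arity 2 or 3 with probability $1/2$, and then a uniform rule of that arity. The mean sentence length is $\bar d=\beta^L$, with $\beta=5/2$. The ensemble of Parley et al. (2026), with $p_2=p_3=1/2$, is the uniform distribution on instances.

### 2.2 Architectures

All maps below are arbitrary, and may depend on the position and on the sentence length. Weight sharing, padding and positional encodings therefore play no role. We limit only a number of bits $B\ge1$.

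- **CNN with filter size $F$.** Layer 0 is the padded sentence. Site $j$ of layer $\ell\ge1$ holds $B$ bits, computed from sites $2j,\dots,2j+F-1$ of layer $\ell-1$. There may be any number of layers. The prediction is a function of one site of the last layer.
- **Recurrent network.** It reads from left to right and carries $B$ bits of state in total.
- **Causal transformer.** Each position $i$ has a state $y_i$, initially its token. A layer replaces $y_i$ by a function of $y_i$ and $\bigoplus_j\psi_{ij}(y_i,y_j)$. Here $j$ runs in order over the positions at or to the left of $i$, and $\oplus$ is an associative operation on at most $2^B$ elements. The prediction is read at the rightmost position.

For the first two architectures, $B$ is width times precision. A linear read-out over many CNN sites is covered if $B$ has room for partial sums of the logits, since further layers can add these up. Softmax attention whose numerator and denominator terms are $p$-bit fixed-point numbers has $B=O(\text{width}\cdot(p+L))$.

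### 2.3 Notation & Learning Task

The task is root classification. The *accuracy* of a network is the probability that it outputs the root of a sentence drawn from the instance.

**From now on, tokens and children are numbered from the right.** A node covering tokens $i+1,\dots,i'$ has *start* $i$, *end* $i'$ and *length* $i'-i$. Its *pivot* is the end of its first child. Distinct nodes of a tree have distinct pivots. The *spine* of a node consists of the node, its first child, that child's first child, and so on. Second and third children are *later children*. We write $[N]=\{1,\dots,N\}$, and all estimates are for sufficiently large $L$.

## 3 Hard Grammar and Memory Lower Bounds

**Theorem 1.** For every $\varepsilon>0$ there is a constant $C$ such that, for all large $L$, there is an instance $\mathcal G_L$ with $v\le L^C$ in which every sentence has exactly one derivation. Every network of Section 2.2 with accuracy at least $1/L$ on $\mathcal G_L$ satisfies:

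1. $FB\ge\bar d^{\,1-\varepsilon}$, if it is a CNN;
2. $B\ge\bar d^{\,1-\varepsilon}$, if it is recurrent;
3. $B\ge\bar d^{\,1/(2^k-1)-\varepsilon}$, if it is a causal transformer with $k$ layers.

The following elementary upper bounds, proved in Appendix A.3, put the theorem in context.

**Proposition 2 (Upper bounds).**

(a) Every RHM instance on a fixed binary tree is classified exactly by a CNN with $F=2$ and $B=\lceil\log_2v\rceil$, and by a recurrent network with $B=O(L\log v)$.

(b) On every varying-tree instance, both architectures come within $e^{-4L}$ of the Bayes accuracy with $B=O(L\bar d\log v)$, with $F=2$ for the CNN.

(c) $\mathcal G_L$ is classified exactly by one right-to-left pass with $O(L\log v)$ bits, and by a causal transformer with $2L$ layers and $B=L^{O(1)}$.

### 3.1 Construction

We describe the grammar through its parser. Every node receives a *state* from its parent and returns a *value*. The most important states are *keys*. A node with a key looks up its arity, and new keys for its later children, in a table stored in the token at its pivot. Two parses that meet at a position usually hold different keys there, so they separate again.

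**Parameters.** Fix an integer $J\ge\max(20,6/\varepsilon)$ and set

$$\alpha=1-\tfrac5J,\qquad s=\lceil J\log_\beta L\rceil,\qquad r=Js,\qquad\lambda=\beta^r,\qquad D=\lfloor\lambda^\alpha\rfloor,\qquad\Lambda=10L.$$

Thus $L^{400}\le\lambda\le L^{O(1)}$. Let $K$ be the least power of two with $K\ge\lambda^5$. Put

$$H=L-2,\qquad n=\lfloor H/r\rfloor-4,\qquad g_t=(t+3)r\ \ (t\le n),\qquad g_{n+1}=H.$$

Then $g_{t+1}-g_t\ge r$, $\lambda^n=\bar d^{\,1-o(1)}$ and $D^n=\bar d^{\,\alpha-o(1)}$.

**Keys.** A key is an element $(g,\gamma,j)$ of $\mathcal K=[L]\times\{0,\dots,D\}\times[K]$. We call $j$ its *serial number*. Let $h_0$ be the least integer for which $\Pi=\{0,1\}^{2^{h_0}-1}$ has more elements than $\mathcal K$. Then $h_0\le r$ and $|\Pi|\le2|\mathcal K|^2$. We identify the keys with distinct nonzero strings in $\Pi$.

**Letters.** An *address* is a pair $(h,\kappa)\in[L]\times(\mathcal K\cup\{*\})$. An *instruction* is a triple $(\nu,j_2,j_3)\in\{2,3\}\times[K]^2$.

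Let $\Phi$ be a family of maps from addresses to instructions, such that a uniform $\varphi\in\Phi$ takes independent uniform values at any two distinct addresses. Affine maps over a large enough field of characteristic two, followed by a balanced projection, give $|\Phi|=L^{O(1)}$. Values are *letters*

$$a=(\tau,\varphi,\gamma)\in A=\{0,1\}\times\Phi\times[D].$$

**States.** At height $h\le h_0$, the ordinary states are the bit strings of length $2^h-1$. For $h\ge1$ we split such a string as $(b,\sigma_1,\sigma_2)$, where $b$ is a bit and $\sigma_1,\sigma_2$ are ordinary states of height $h-1$. At heights $h_0<h\le H$, the ordinary states are the keys and a state $0$. The zero state of any height is called *plain*.

Each height $h\le L-1$ also has *trunk* states $\langle\pi\rangle$, for $\pi\in\Pi$. The root states are the pairs in $\Pi^2$.

**Transitions.** Each node consults one *deciding letter* $(\tau,\varphi,\gamma)$.

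| Height | State | First child | Arity | Second child, third child if any |
|---|---|---|---|---|
| $1\le h\le h_0$ | $(b,\sigma_1,\sigma_2)$ | $\sigma_1$ | $2+(b\text{ xor }\tau)$ | $\sigma_2,\ 0$ |
| $1\le h\le h_0$ | $\langle\pi\rangle$ | $\langle\pi\rangle$ | $2+\tau$ | $0,\ 0$ |
| $h_0<h\le H$ | $0$ | $0$ | $2+\tau$ | $0,\ 0$ |
| $h_0<h\le H$ | key $\kappa$ | $\kappa$ | $\nu$ | $(h-1,0,j_2),\ (h-1,0,j_3)$ |
| $h_0<h\le H$ | $\langle\pi\rangle$ | $\langle\pi\rangle$ | $\nu$ | $(h-1,\gamma',j_2),\ (h-1,\gamma',j_3)$ |
| $L-1$ | $\langle\pi\rangle$ | $\langle\pi\rangle$ | $2+\tau$ | $0,\ 0$ |
| $L$ | $(\pi_1,\pi_2)$ | $\langle\pi_1\rangle$ | $2+\tau$ | $\langle\pi_2\rangle,\ \langle0\rangle$ |

The instruction $(\nu,j_2,j_3)$ is $\varphi(h,\kappa)$ in row 4 and $\varphi(h,*)$ in row 5. In row 5, $\gamma'=\gamma$ if $h-1\in\{g_1,\dots,g_n\}$, and $\gamma'=0$ otherwise.

In rows 1–5, the deciding letter is the value of the first child, and the node returns the value of its last child. So it decides using the letter at its pivot, and returns the letter at its end. In rows 6–7, the deciding letter is the value of the second child, and the node returns the value of its first child.

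Given a stream of letters, a height, a state and a start, the table determines a tree. We call this tree a *run*.

**The grammar.** Symbols are pairs (state, value). The rules of $(\sigma,a)$ are all the tuples of child symbols that the table allows for $\sigma$ and that return $a$. We fill each vocabulary up to $v=|\Pi|^2|A|$ with unreachable symbols, and give them unused right-hand sides.

**Proposition 3 (Validity).** This defines an instance $\mathcal G_L$ with $m_2=|A|/2$, $m_3=|A|^2/2$ and $v=L^{O(1)}$. Every sentence has one derivation. A random derivation has the law of the run from a uniform root state on independent uniform letters.

The proof is in Appendix A.2.

### 3.2 Competing Parses

Take an infinite stream of independent uniform letters. The trunk run of height $H$ from position 0 uses $\gamma$-components at only $n$ pivots. For $w\in[D]^n$, let $T_w$ be this run with those components replaced by $w_1,\dots,w_n$. It depends only on $w$ and on the $\tau$- and $\varphi$-components of the stream.

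Let $p_h(w)$ be the end of the trunk node of height $h$ in $T_w$. Note that $p_{g_t}(w)$ depends on $w$ only through its prefix $w_{<t}$. Our main technical result says that different prefixes lead to different positions.

**Proposition 4 (Keyed parses stay apart).** Fix $w\in[D]^n$. With probability at least $1-L^{-2}$, the following hold for every $t\le n+1$:

- $p_{g_t}(w)$ lies in the *zone* $\mathcal Z_t=[\beta^{g_t}/\Lambda,\ 2\Lambda\beta^{g_t}]$;
- $p_{g_t}(w')\ne p_{g_t}(w)$ whenever $w'_{<t}\ne w_{<t}$.

This is not yet enough, because the length of the sentence could reveal which parse is correct. The plain children in row 6 prevent that.

**Proposition 5 (Plain parses merge).** Let $\mathcal E$ be the set of positions, up to $2\Lambda\beta^{L-1}$, at which some plain run of height $H$ ends. It depends only on the $\tau$-components. With probability at least $1-e^{-L}$, we have $|\mathcal E|\le L^3$.

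Both propositions are proved in Appendix B.

### 3.3 Memory of Neural Networks

In *tree pointer jumping*, we are given independent uniform tables $\xi_t:[D]^{t-1}\to[D]$, for $t=1,\dots,n+1$. They define a path by $w_t=\xi_t(w_{<t})$, and the goal is to find $w_{n+1}$. Propositions 4 and 5 let us hide this problem in a typical sentence.

**Proposition 6 (Embedding).** Suppose a classifier has accuracy at least $1/L$ on $\mathcal G_L$. Then there is a map from the tables to strings of a fixed length with three properties:

- tokens in $\mathcal Z_t$ depend only on $\xi_t$;
- all other tokens are constant;
- the $\gamma$-component of the classifier's prediction equals $w_{n+1}$ with probability at least $1/(2L^4)$.

The last table has $D^n=\bar d^{\,\alpha-o(1)}$ entries and lies far from the others. A CNN must compress it before learning which entry is needed. Appendix C proves the proposition, and Appendix D deduces Theorem 1.

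Adding a component that carries the correlations of a random grammar does not remove the obstruction.

**Corollary 7.** Let $\mathcal G'$ be any depth-$L$ instance with $v'$ symbols, $m_2=v'$ and $m_3=v'^2$, for example a random one. Form the product of $\mathcal G_L$ and $\mathcal G'$, whose symbols are pairs of symbols and whose rules are pairs of rules of equal arity. The product is an unambiguous instance, and the three lower bounds of Theorem 1 hold for it. Its second component has exactly the sentence–label law of $\mathcal G'$.

*Proof.* The first components determine the tree, and the tree and tokens determine all symbols. Given the tree, the two components are independent derivations of their grammars. The tokens of the second are independent and uniform, because every pair and every triple is a rule of $\mathcal G'$. For each length, fix the second components of the tokens at the best choice. This turns a network for the product into a network for $\mathcal G_L$ with no loss of accuracy. ∎

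## 4 Conclusion

On a fixed tree, the choice of rules affects whether a narrow CNN can learn the label, but never whether it can represent it. On a varying tree, the choice affects both. The worst-case memory per site rises from one symbol to almost the whole sentence, even when each sentence has a single parse and a simple parser exists.

A proof that narrow CNNs parse random varying-tree grammars must therefore use more than global unambiguity. Our example suggests that the missing property is synchronization: incorrect parses must die out, or merge with the correct one, over short distances.

## Limitations

Our rules are designed, and most symbols are unreachable. We do not refute the conjecture of Parley et al. (2026), which concerns random rules and large vocabularies. The vocabulary of $\mathcal G_L$ is polylogarithmic in $\bar d$, but with a large exponent that depends on $\varepsilon$, so the result is asymptotic.

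For a given $\varepsilon$, the transformer bound is informative only when $2^k-1<1/\varepsilon$, and we do not claim that it is tight. We prove no lower bound for multi-layer encoders or for infinite precision.

## Impact Statement

This is a mathematical study of synthetic data, with no direct societal application.

## A Model Properties

### A.1 Distribution of lengths

Call a tree *regular* if, for all $h$ and $N$, any $N$ consecutive nodes of height $h$ have total length within $\Lambda\sqrt N\beta^h$ of $N\beta^h$. Subtrees of regular trees are regular.

Let $Z_h$ be the length of a tree of height $h$ with independent fair arities. Part (a) below is a weak form of the local limit theorem of Dubuc and Seneta (1976).

**Lemma 8.**

(a) $\max_y\mathbb P(Z_h=y)=O(\beta^{-h})$.

(b) A tree of height at most $2L$ with independent fair arities is regular with probability at least $1-e^{-4L}$.

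(c) In a regular tree, nodes of height $h$ have length between $\beta^h/\Lambda$ and $2\Lambda\beta^h$. An interval of length $y\beta^h$ contains $O(y+\Lambda^2)$ of their starts and ends.

*Proof.* We first show by induction that

$$\log\mathbb Ee^{uZ_h/\beta^h}\le u+u^2\qquad(|u|\le1).\tag{1}$$

The case $h=0$ is clear. Put $y=u/\beta+u^2/\beta^2$ and condition on the arity $\nu$ of the root. By Hoeffding's lemma, the left side at height $h+1$ is at most $\log\mathbb Ee^{\nu y}\le\beta y+y^2/8\le u+u^2$.

(a) The characteristic functions $\chi_h$ of $Z_h$ satisfy $\chi_{h+1}=(\chi_h^2+\chi_h^3)/2$, so $|\chi_{h+1}|\le|\chi_h|^2$. For $j\ge1$, the martingale $Z_j/\beta^j$ has variance at least $1/25$, and it has bounded fourth moments by (1).

Taylor expansion therefore gives constants $c\in(0,1)$ and $\rho<1$ such that $|\chi_j(\theta)|\le\rho$ for $c\beta^{-j-1}\le|\theta|\le c\beta^{-j}$. For $j=1$ this extends up to $|\theta|=\pi$, since $|\chi_1(\theta)|=|\cos(\theta/2)|$. Hence

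$$\int_{-\pi}^{\pi}|\chi_h|=O\Big(\beta^{-h}+\sum_{j=1}^h\beta^{-j}\rho^{2^{h-j}}\Big)=O(\beta^{-h}).$$

Fourier inversion gives the claim.

(b) Chernoff's bound with $u=\pm N^{-1/2}$ in (1) shows that a given stretch of nodes fails with probability at most $2e^{1-\Lambda}$. There are at most $(2L+1)81^L$ stretches.

(c) The upper bound is the case $N=1$. Any $N\ge4\Lambda^2$ consecutive nodes have total length at least $N\beta^h/2$, which gives the counting claim.

For the lower bound, let $j$ be least with $2^j\ge4\Lambda^2$. If $h\ge j$, the descendants at height $h-j$ have total length at least $2^{j-1}\beta^{h-j}$. If $h<j$, the length is at least $2^h$. Both quantities are at least $\frac12(4/5)^j\beta^h\ge\beta^h/(4\Lambda^{2/3})\ge\beta^h/\Lambda$. ∎

### A.2 Proof of Proposition 3

For every state, exactly half of the deciding letters give each arity. The returned letter is prescribed, and a ternary rule has one further free letter. This gives $m_2=|A|/2$ and $m_3=|A|^2/2$.

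A right-hand side determines its parent's value. It also determines the parent's state:

- in row 1, the children show $\sigma_1,\sigma_2$, and the arity together with $\tau$ gives $b$;
- in rows 2–6, the first child shows the state;
- in row 7, the first two children show it.

Trunk and ordinary parents are distinguished by their first child. Each height below $L$ has at most $2|\Pi|\le|\Pi|^2$ states. Since $vm_2\le v^2$ and $vm_3\le v^3$, enough right-hand sides remain for the unreachable symbols.

The first two trunk tokens of a sentence show $\pi_1$ and $\pi_2$. The root state and the letters then determine the derivation.

A derivation with $n_2$ binary and $n_3$ ternary nodes has $d=1+n_2+2n_3$ tokens. Its probability is

$$v^{-1}(2m_2)^{-n_2}(2m_3)^{-n_3}=|\Pi|^{-2}|A|^{-d}.$$

This is also the probability of drawing its root state and its $d$ letters. ∎

### A.3 Proof of Proposition 2

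(a) Each CNN site stores the symbol of the corresponding node. The recurrent network stores at most one pending symbol per height.

(b) By Lemma 8, the length is at most $2\Lambda\bar d$ except with probability $e^{-4L}$. Store all tokens and apply the Bayes classifier.

(c) The parser needs one stack entry of $O(\log v)$ bits per height. The strings $\pi_1,\pi_2$ do not affect the tree and are read on the way.

For the transformer, let position $i+1$ store the end and value of the run from $i$, for every state of height $h$. It stores a failure mark if that run does not fit the tokens. The entries for height $h+1$ require two successive look-ups to the left, for the second and third children. One layer performs one look-up for all states: $\psi_{ij}$ returns the entries requested from $j$ and zeros elsewhere, and $\oplus$ is bitwise xor. This uses $O(vL)$ bits. ∎

## B Competing Parses

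### B.1 Conditioning on one parse

Each node of $T_w$ decides its arity from a new letter, using a state determined by earlier letters. So $T_w$ has independent fair arities.

A node in row 4 or 5 makes a *query*, which is the pair formed by its address and its pivot. The answer is an instruction. Condition on all $\tau$-components and on $T=T_w$, including its instructions, and suppose that $T$ is regular. Call the queries of $T$ *taken*.

The maps $\varphi$ at different positions remain independent, and each is conditioned on at most one value. Another run makes at most one query per position, at an address determined by earlier positions. By pairwise independence, its law is the same as in the following model:

> Taken queries have their prescribed answers. All other queries have independent uniform answers.

We work in this model throughout B.1–B.3. We expose a run in reading order, and expose a serial number only when the child carrying it starts. The *past* of a node is what has been exposed before it starts. Given its past and its key, a node is a fresh run, since all its queries lie beyond its start.

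Call a node with a key *clean* if no node on its spine makes a taken query. Below, $I$ is an interval of integers and $|I|$ is its cardinality.

**Lemma 9.** For every run of height $g\in[h_0,H-1]$, from any key and any start, and for every $I$,

$$\mathbb P(\text{the run is regular, clean, and ends in }I)\le\lambda^2\big(|I|\beta^{-g}\big)^\alpha.\tag{2}$$

We prove this together with an estimate for nodes that are not clean.

**Lemma 10.** Assume (2) for heights below $h$. Let $u$ be a later child of height $h\ge h_0$, at a prescribed place in a run. Let $E$ be an event determined by the past of $u$. Suppose that on $E$ the node $u$ exists, its parent makes a query that is not taken, and its start lies in a fixed interval of length $2\Lambda\beta^h$. Suppose also that

$$\mathbb P(E,\ u\text{ starts in }I)\le4\lambda^2\big(|I|\beta^{-h}\big)^\alpha\quad\text{for all }I.\tag{3}$$

Then

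$$\mathbb P(E,\ u\text{ is regular and not clean})\le\lambda^{-1/2}\beta^{-\alpha h}.$$

The same statement holds conditionally on any initial part of the past.

*Proof.* The key of $u$ has first coordinate $h$. In $T$, such keys occur only on the spines of later children of height $h$.

Suppose that the lowest taken query on the spine of $u$ is made at height $c+1$, with pivot $p$. Then $u$ has the same key as some later child $z$ of height $h$ in $T$. The spine nodes of height $c$ of $u$ and $z$ both end at $p$, and that of $u$ is clean. By regularity, both start in $[p-2\Lambda\beta^c,p-1]$.

Thus $z$ starts in a fixed interval of length $6\Lambda\beta^h$. By Lemma 8(c), there are $O(L\Lambda^2)$ choices of $(z,c)$, and each determines $p$. For each choice, three things must happen in order.

1. $E$ holds and $u$ starts in $[p-2\Lambda\beta^c,p-1]$. By (3), this has probability at most $8\Lambda\lambda^2\beta^{\alpha(c-h)}$.
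2. The serial number of $u$ equals that of $z$. This has conditional probability $1/K\le\lambda^{-5}$.
3. The spine node of height $c$ is regular, clean, and ends at $p$. By (2), this has conditional probability at most $\lambda^2\beta^{-\alpha c}$.

The total is $O(L\Lambda^3)\lambda^{-1}\beta^{-\alpha h}\le\lambda^{-1/2}\beta^{-\alpha h}$. ∎

### B.2 Proof of Lemma 9

We use induction on $g$, and may assume that $I$ is nonempty. If $\beta^g\le\lambda^2|I|$, the right side of (2) is at least 1. So assume $|I|<\beta^{g-2r}$, which implies $g-r>h_0$.

Call the later children of height at least $g-r$ *upper nodes*. We split the event in (2) into two cases.

**Case 1: some upper node is not clean.** Let $u$ be the one that starts first, and let $h$ be its height. Every node of height at least $g-r$ that starts before $u$ lies on the spine of the root or of an earlier upper node, so it is clean. In particular, the parent of $u$ and the previous sibling $u^-$ are clean.

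There are at most $3^r\le\lambda^{6/5}$ possible places for $u$. Fix one, and condition on the past and the key of $u^-$. Let $E$ be the event that $u^-$ is regular and clean, the parent's query is not taken, and $u$ exists. The induction hypothesis for $u^-$ gives (3). By Lemma 10, Case 1 has probability at most

$$\lambda^{6/5}\lambda^{-1/2}\beta^{-\alpha(g-r)}\le\tfrac12\lambda^2\beta^{-\alpha g}.$$

**Case 2: all upper nodes are clean.** Then no node of height above $g-r$ makes a taken query, and the last node of height $g-r$ is clean. Give new independent uniform answers to all taken queries of height above $g-r$. In Case 2 this does not change the run. We may therefore bound the probability in the modified model, where the top $r$ levels have independent fair arities.

Let $u_j$ be the last node of height $g-js$, for $0\le j\le J$. That a node is last is known when it starts. For $j\le J-4$, put $U_j=\beta^{g-(j+4)s}$. Let $Y_j$ count the nodes of height $g-(j+4)s$ that descend from $u_j$ but not from $u_{j+1}$.

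In a regular run, these nodes have total length within $\Lambda9^sU_j\le\Lambda\beta^{3s}U_j$ of $Y_jU_j$. The node $u_{j+1}$ has length at most $2\Lambda\beta^{3s}U_j$. Since also $|I|\le U_j$, a regular run ending in $I$ satisfies

$$\Big|Y_j-\frac{\min I-\operatorname{start}(u_j)}{U_j}\Big|\le4\Lambda\beta^{3s}.\tag{4}$$

Event (4) is determined by the past of $u_{j+1}$. Given the past of $u_j$, the first child of $u_j$ contributes to $Y_j$ a copy of $Z_{4s-1}$, independent of the remaining contribution. By Lemma 8(a), event (4) has conditional probability $O(\Lambda\beta^{-s})$.

Since $\beta^s\ge L^J$, all $J-3$ events (4) hold with probability at most

$$\big(O(\Lambda)\,\beta^{-s}\big)^{J-3}\le\beta^{-(J-4)s}\le\tfrac12\lambda^{-\alpha}.$$

After that, $u_J$ must be regular, clean, and end in $I$. By induction, Case 2 has probability at most

$$\tfrac12\lambda^{-\alpha}\cdot\lambda^2\big(|I|\beta^{r-g}\big)^\alpha=\tfrac12\lambda^2\big(|I|\beta^{-g}\big)^\alpha.$$

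Adding the two cases proves (2). ∎

### B.3 Two trunks

Fix $w'\in[D]^n$, and write $p_h=p_h(w)$ and $p'_h=p_h(w')$. Say that the trunks *have different inputs at height $h$* if $p_{h-1}\ne p'_{h-1}$, or if $h-1=g_t$ and $w_t\ne w'_t$ for some $t\le n$. Equal inputs give $p_h=p'_h$.

Let $E_h$ be the event that the inputs differ at height $h$ and the trunk subtree of $T_{w'}$ of height $h$ is regular. We claim that, for $h_0\le h\le H$,

$$\mathbb P(E_h,\ p'_h\in I)\le4\lambda^2\big(|I|\beta^{-h}\big)^\alpha.\tag{5}$$

The event $E_{h_0}$ is empty. For $h>h_0$, consider the last child of the trunk node of height $h$ in $T_{w'}$. By Lemma 9, the case where it is clean contributes at most $\beta\lambda^2(|I|\beta^{-h})^\alpha$.

If $h-1=g_t$ and $w_t\ne w'_t$, this is the only case, because keys $(g_t,w'_t,j)$ do not occur in $T$.

Otherwise $E_h$ implies $p'_{h-1}\ne p_{h-1}$. Then $E_{h-1}$ holds and the trunk node's query is not taken. If the last child is not clean, one of the following occurs.

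- The second child is not clean. Apply Lemma 10 with $E=E_{h-1}\cap\{p'_{h-1}\ne p_{h-1}\}$, using (5) at height $h-1$.
- The second child is clean and the third is not. Apply Lemma 10 as in Case 1 above.

Together these contribute at most $2\lambda^{-1/2}\beta^{-\alpha(h-1)}\le\lambda^2\beta^{-\alpha h}$. Since $\beta+1\le4$, this proves (5).

### B.4 Proof of Proposition 4

We now remove the conditioning. By Lemma 8(b), all $D^n\le\beta^L$ trees $T_{w'}$ are regular, except with probability $e^{-3L}$. Lemma 8(c) then gives the claim about zones.

Suppose that $w'_{<t}\ne w_{<t}$ but $p'_{g_t}=p_{g_t}$. Let $h\le g_t$ be the greatest height at which the inputs differ. Then $h>g_1$ and $p'_h=p_h$. By (5) with $I=\{p_h\}$, the probability that both trees are regular, the inputs differ at $h$, and $p'_h=p_h$ is at most $4\lambda^2\beta^{-\alpha h}$.

The trunk up to height $h$ depends on at most $h/r-3$ coordinates of $w'$. So at that height we need only consider $D^{h/r-3}\le\beta^{\alpha h}D^{-3}$ choices of $w'$. Since $\alpha\ge3/4$, the total failure probability is at most

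$$e^{-3L}+4L\lambda^2D^{-3}\le L^{-2}.\qquad∎$$

### B.5 Proof of Proposition 5

For each $h\le L$, cut the stream into consecutive plain runs of height $h$, starting at position 0. Call these the *reference runs*. The $\tau$-bits of their values are independent and fair, because a run never consults its last letter.

Let $N=200L$. Except with probability

$$(L+1)4^L(15/16)^{50L}+e^{-4L}\le e^{-L},$$

the following two properties hold.

- For each $h\le L$, any $N$ consecutive reference runs among the first $4^L$ contain four consecutive runs with bits $1,0,1,0$.
- The tree obtained by continuing the plain rule up to height $2L$, from position 0, is regular. This tree covers at least $4^L$ positions.

Plain runs of height $h+1$ are formed by grouping those of height $h$. A group has size two if its first bit is 0, and size three otherwise. Suppose runs $j,\dots,j+3$ have bits $1,0,1,0$. Any grouping that begins by run $j$ has a group starting at $j$, $j+1$ or $j+2$. In each of these cases it has a group ending with run $j+4$.

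Now cut the stream from any start $i\le3^L$. We claim that, at every height $h\le L$, run number $N+1$ and all later runs end at reference endpoints. This is clear for $h=0$.

If it holds at height $h$, then runs $N+2,\dots,2N+1$ are reference runs among the first $4^L$, so they contain the pattern. The two groupings therefore share an endpoint by run $2N+2$, that is, within $N+1$ groups. They agree from then on, which proves the claim.

Let $j=\lceil\log_2(N+1)\rceil$. A plain run of height $H$ contains at least $N+1$ runs of height $H-j$. Every element of $\mathcal E$ is thus a reference endpoint of height $H-j$. By Lemma 8(c),

$$|\mathcal E|=O(\Lambda\beta^j+\Lambda^2)=O\big(L^{1+\log_2\beta}\big)\le L^3.\qquad∎$$

## C Embedding Pointer Jumping

We prove Proposition 6. Draw the $\tau$- and $\varphi$-components of an infinite stream, independently of the tables.

**Placing the entries.** For every $t$ and every prefix $w'_{<t}$, assign the entry $\xi_t(w'_{<t})$ to position $p_{g_t}(w')$, provided that this position lies in $\mathcal Z_t$. The zones are disjoint, since $\lambda>2\Lambda^2$.

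Let the $\gamma$-component at a position be the entry with the lexicographically first prefix among those assigned to it. If there is none, use an independent uniform symbol. Different positions receive different entries. So the letters of the resulting stream are independent and uniform.

**Generating a sentence.** Run a uniform trunk state of height $L-1$ from position 0, and let $q$ be the end of this run. After the first $q$ tokens, append the remaining children of the root, generated independently as in row 7. By Proposition 3, this gives a sentence with the correct distribution.

The path $w=(w_1,\dots,w_n)$ defined by the tables is uniform, and independent of the $\tau$- and $\varphi$-components. On the event of Proposition 4, no other entry competes for the positions of its entries. By induction on $t$, the parser reads $w_1,\dots,w_n$ and follows $T_w$. The value of the root is the letter at $p_H(w)$, whose $\gamma$-component is $w_{n+1}$.

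**Hiding the length.** The position $q$ depends on the tables. However, it is the end of a plain run of height $H$, so Lemma 8 gives $q\in\mathcal E$ except with probability $e^{-4L}$.

Replace $q$ by a uniform element $\hat q$ of $\mathcal E$, or by any fixed position if $\mathcal E$ is empty. Then $\hat q$ is independent of the tables. When $\hat q=q$, the string is the genuine sentence. By Propositions 4 and 5, the classifier finds $w_{n+1}$ with probability at least

$$L^{-3}\big(L^{-1}-L^{-2}-e^{-L}-e^{-4L}\big)\ge\frac1{2L^4}.$$

Finally, fix all randomness other than the tables so that this bound still holds. ∎

## D Lower Bounds for the Architectures

We now prove Theorem 1, using the string supplied by Proposition 6. Information is measured in bits.

### D.1 Convolutional and recurrent networks

Suppose that the prediction is a function of $\xi_1,\dots,\xi_n$ and of a $Q$-bit message $M$ that depends only on $\xi_{n+1}$. The entries of $\xi_{n+1}$ are independent, so

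$$\sum_{w\in[D]^n}I\big(\xi_{n+1}(w);M\big)\le Q.$$

The requested entry is uniformly located, independently of $\xi_{n+1}$. By the inequalities of Pinsker and Jensen, the success probability is at most $1/D+\sqrt{Q/D^n}$. Since $D\ge4L^4$, Proposition 6 forces

$$Q\ge\frac{D^n}{16L^8}=\bar d^{\,\alpha-o(1)}.\tag{6}$$

For a recurrent network, take $M$ to be its state after reading all tokens to the left of $\mathcal Z_n$. As $\alpha>1-\varepsilon$, this proves part 2.

For a CNN, we may assume $F\le\beta^H/(4\Lambda)$, since otherwise part 1 already holds. Choose $\ell\ge1$ with

$$\frac{\beta^H}{4\Lambda}<F2^\ell\le\frac{\beta^H}{2\Lambda}.$$

If the network has fewer than $\ell$ layers, append layers that copy its output site.

A site of layer $\ell$ sees at most $F2^\ell$ consecutive tokens. This is less than the gap between $\mathcal Z_n$ and $\mathcal Z_{n+1}$, so a site that sees $\mathcal Z_{n+1}$ depends only on $\xi_{n+1}$. The number of such sites is at most

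$$2\Lambda\beta^H2^{-\ell}+F+1\le9\Lambda^2F.$$

Let $M$ be their contents. The other sites of that layer depend only on $\xi_1,\dots,\xi_n$. So (6) holds with $Q=9\Lambda^2FB$, which proves part 1.

### D.2 Causal transformers

Consider $n+1$ players, where the initial state of player $j$ is $\xi_j$. In each of $k$ rounds, and for all $j<i$, player $j$ appends to its state a message from player $i$. The message is a function of both players' states before the round. Thus the state of player $j$ depends only on $\xi_{\ge j}$.

**Lemma 11.** Let $m\ge D$ and $c\ge0$ be integers with $(2^k-1)c<n$. Suppose that each message to player $j$ has at most $bm^j$ bits. Then player 1 finds $w_{n+1}$ with probability at most

$$\frac1D+(n+1)\Big(\sqrt{D/m}+\sqrt\zeta\Big),\qquad\zeta=kn^2b\,m^{n+1-c}D^{-n}.$$

*Proof.* Put $\rho_t=(2^t-1)c$, so that $\rho_t=2\rho_{t-1}+c$. The *stage* of a round-$t$ message from $i$ to $j$ is $\ell=j+\rho_{t-1}+c+1$. Call the message *far* if $i\ge\ell$.

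**Copies.** We create $m$ copies $\xi_\ell^1,\dots,\xi_\ell^m$ of each table, with $\xi_\ell^1=\xi_\ell$. For $\ell=1,\dots,n+1$ in turn:

1. Record every far message of stage $\ell$. Evaluate it on all $m^{\rho_{t-1}+1}$ choices of copies of tables $j,\dots,j+\rho_{t-1}$, using the originals for the other tables.
2. Let $W_\ell$ consist of all records made so far and all copies of tables $1,\dots,\ell-1$.
3. Draw $\xi_\ell^2,\dots,\xi_\ell^m$ independently from the law of $\xi_\ell$ given $(W_\ell,\xi_{>\ell})$.

A vector $\omega\in[m]^{n+1}$ selects one copy of each table. Replacing copies by originals, starting from the last table, shows that

$$\big(W_\ell,\xi_\ell^{\omega_\ell},\dots,\xi_{n+1}^{\omega_{n+1}}\big)\ \overset{\text{law}}{=}\ \big(W_\ell,\xi_\ell,\dots,\xi_{n+1}\big).\tag{7}$$

In particular, every $\omega$ selects a uniform input.

**Limited dependence.** We claim that, almost surely, the state of player $j$ after round $t$ depends on $\omega$ only through $\omega_j,\dots,\omega_{j+\rho_t}$. This is clear for $t=0$. A message that is not far involves, by induction, only indices from $j$ to $j+2\rho_{t-1}+c=j+\rho_t$.

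For a far message of stage $\ell$, reset to 1 all indices below $\ell$ that lie outside $j,\dots,j+\rho_{t-1}$. The receiver's state is unchanged by induction. The sender's state is unchanged because $i\ge\ell$.

With the original tables $\xi_{\ge\ell}$, the message now equals its recorded value. This is an identity between $W_\ell$ and $\xi_{\ge\ell}$, so by (7) it holds almost surely for every choice of their copies. The message therefore depends only on $\omega_j,\dots,\omega_{j+\rho_{t-1}}$, and the claim follows.

Since $1+\rho_k\le n$, the output does not depend on $\omega_{n+1}$.

**Information.** Let $\Delta_\ell=I(W_\ell;\xi_{\ge\ell})$, so that $\Delta_1=0$. The records of stage $\ell$ occupy at most $knb\,m^{\ell-c}$ bits. The copies of $\xi_\ell$ are conditionally independent, so

$$\Delta_{\ell+1}\le I(W_\ell;\xi_{>\ell})+m\,I(\xi_\ell;\xi_{>\ell}\mid W_\ell)+knb\,m^{\ell+1-c}.$$

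Because the original tables are independent,

$$I(\xi_\ell;\xi_{>\ell}\mid W_\ell)\le I(\xi_\ell;W_\ell,\xi_{>\ell})=\Delta_\ell-I(W_\ell;\xi_{>\ell}).\tag{8}$$

Hence $\Delta_{\ell+1}\le m\Delta_\ell+knb\,m^{\ell+1-c}$. It follows that $\Delta_\ell\le kn^2b\,m^{\ell-c}\le\zeta D^{\ell-1}$.

**Equidistribution.** For $w\in[D]^{\ell-1}$, let $\hat\nu_w$ be the empirical distribution of $\xi_\ell^1(w),\dots,\xi_\ell^m(w)$. Let $\delta_\ell$ be its total variation distance from uniform, averaged over $w$.

The expected distance from $\hat\nu_w$ to the law of $\xi_\ell(w)$ given $(W_\ell,\xi_{>\ell})$ is at most $\sqrt{D/m}$. By (8), independence of the entries and Pinsker's inequality, that law is on average within $\sqrt\zeta$ of uniform. So

$$\mathbb E\delta_\ell\le\sqrt{D/m}+\sqrt\zeta.$$

Fix all copies, and let $\mu_\ell$ be the distribution of the path $(w_1,\dots,w_\ell)$ under a uniform $\omega$. Then $\mu_\ell(w,y)=\mu_{\ell-1}(w)\hat\nu_w(y)$. Thus $\mu_n$ is within $\delta_1+\dots+\delta_n$ of uniform.

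The output ignores $\omega_{n+1}$, so the fraction of vectors $\omega$ on which it is correct is at most

$$\sum_w\mu_n(w)\max_y\hat\nu_w(y)\le\frac1D+\delta_1+\dots+\delta_{n+1}.$$

By (7), the expectation of this fraction is the success probability. ∎

To prove part 3, we need only consider the finitely many $k$ with $2^k-1<1/\varepsilon$. Put $z_0=0$ and $z_j=2\Lambda\beta^{g_j}$. Give player $j\le n$ the positions in $(z_{j-1},z_j]$, and give player $n+1$ the rest. Each player knows its own tokens, and player 1 holds the output position.

One round simulates one layer. For each position of player $j$, player $i>j$ supplies the $B$-bit aggregate over its own positions. So Lemma 11 applies with

$$m=\lceil\lambda\rceil,\qquad b=2\Lambda\lambda^3B,\qquad c=\Big\lfloor\frac{n-1}{2^k-1}\Big\rfloor.$$

Here $D/m\le\beta^{-5s}\le L^{-100}$. A success probability of $1/(2L^4)$ therefore forces $\zeta\ge L^{-11}$, and

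$$B\ \ge\ \frac{m^c\,(D/m)^n}{L^{O(1)}}\ =\ \bar d^{\,1/(2^k-1)-5/J-o(1)}\ \ge\ \bar d^{\,1/(2^k-1)-\varepsilon}.$$

This completes the proof of Theorem 1. ∎
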